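# On pseudomonotonicity and diagonal concavity of equilibrium problems up to a change of scale

Claude

*Autonomous unpublished manuscript*

**Abstract** Iusem, Kassay and Sosa characterized the solvability of equilibrium problems under any of three mutually independent assumptions, two of which are pseudomonotonicity and diagonal concavity. We ask whether this independence survives changes of the bifunction which preserve its sign, and hence its solutions. Our bifunctions vanish on the diagonal, and are pseudoconvex and lower semicontinuous in the second argument. On a compact convex set, we characterize the jointly upper semicontinuous ones which become diagonally concave after composition with an increasing homeomorphism fixing zero. All the pseudomonotone ones do. For continuous bifunctions on a closed convex subset of $\mathbb R^d$ containing no line, the same characterization holds if arbitrary sign-preserving changes are allowed. It fails on $\mathbb R^3$. The proofs rest on the fact that diagonal concavity need only be tested on three points, a number which cannot be reduced.

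**Keywords** Equilibrium problems · Pseudomonotonicity · Diagonal concavity · Convex feasibility problems

**Mathematics Subject Classification** 90C33 · 26B25 · 49J40

## 1 Introduction

We work with the following data:

- a real Hausdorff topological vector space $X$,
- a nonempty, closed and convex set $K\subset X$,
- a bifunction $f:K\times K\to\mathbb R$.

A point $y\in C\subset K$ solves the *equilibrium problem* (EP) on $C$ if $f(y,x)\ge0$ for all $x\in C$. It solves the associated *convex feasibility problem* (CFP) on $C$ if $f(x,y)\le0$ for all $x\in C$. When no set is mentioned, $C=K$.

A function $h:K\to\mathbb R$ is *pseudoconvex*, in the sense of [9], if for all $p,q\in K$ and all $w$ in the open segment $(p,q)$,

$$h(q)<h(w)\quad\text{implies}\quad h(w)<h(p).\tag{1}$$

For lower semicontinuous functions this is semistrict quasiconvexity. The standing assumptions of Iusem, Kassay and Sosa [9] are:

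P1: $f(x,x)=0$ for all $x\in K$.

P2: Each $f(x,\cdot)$ is pseudoconvex and lower semicontinuous.

P3: Each $f(\cdot,y)$ is upper semicontinuous on segments.

They add one of the following, where $\bar x=\sum_{i=1}^n\lambda_ix^i$ is an arbitrary convex combination of points of $K$.

P4: $\min_i f(x^i,\bar x)\le0$ (*proper quasimonotonicity*).

P4\*: $f(x,y)\ge0$ implies $f(y,x)\le0$ (*pseudomonotonicity*).

P4′: $\min_i f(x^i,\bar x)<0$ whenever $n\ge2$, the points are distinct and the weights are positive.

P4″: $\sum_i\lambda_if(x^i,\bar x)\le0$ (*diagonal concavity*, see [15]).

They prove that in a reflexive Banach space, under P1–P3 and any of P4\*, P4′ and P4″, EP is solvable exactly when the following holds.

P5: If $\{x^k\}\subset K$ and $\|x^k\|\to\infty$, then some $u\in K$ satisfies $f(x^k,u)\le0$ for all large $k$.

They also prove that none of P4\*, P4′ and P4″ implies another.

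Our question arises from an asymmetry in this list. Call two bifunctions *equivalent* if they have the same sign (positive, zero or negative) at every point. Call *scale* an increasing homeomorphism $\varphi$ of $\mathbb R$ with $\varphi(0)=0$. Equivalent bifunctions have the same solutions of EP and CFP on every subset of $K$. Since P2 asks only for pseudoconvexity, passing from $f$ to $\varphi\circ f$ preserves every condition above except P4″. Indeed, the example in [9] which satisfies P4\* and P4′ but not P4″ is just $y-x$ composed with a piecewise linear scale. So we ask: *which equilibrium problems are diagonally concave once they are written in a suitable scale?*

The answer is a sign condition, called P7 below, which is weaker than pseudomonotonicity. Under P1 and P2 we prove the following.

(i) P4″ holds as soon as it holds for $n\le3$ (Theorem 2.1). Two points do not suffice (Proposition 3.5).

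(ii) If $K$ is compact and $f$ is jointly upper semicontinuous, then some $\varphi\circ f$ satisfies P4″ if and only if P7 holds (Theorem 3.2). Under the same assumptions, some $\varphi\circ f$ satisfies P4″ for $n=2$ if and only if EP and CFP have the same solutions on every closed convex subset of $K$ (Theorem 3.3).

(iii) If $K\subset\mathbb R^d$ contains no line and $f$ is continuous, then P7 holds if and only if $f$ is equivalent to a bifunction satisfying P1–P3 and P4″ (Theorem 4.2). No coercivity is needed. The statement fails for a continuous pseudomonotone variational inequality on $\mathbb R^3$ (Proposition 4.3).

Thus, in the settings of (ii) and (iii), every pseudomonotone problem is equivalent to a diagonally concave one.

We comment next on earlier work. If $f$ is *monotone*, meaning that $f(x,y)+f(y,x)\le0$, and each $f(x,\cdot)$ is convex, then P4″ follows from a short computation used by Blum and Oettli [3]. Under P4\* and generalized convexity, Bianchi and Pini [1] obtained the weaker property P4. In the setting of (ii) we reach the conclusion of [3], up to scale, from the generalized monotonicity and convexity of [1]. Later comparisons of monotonicity conditions, such as [2], keep the bifunction fixed. Cotrina and García [5] modify it, and show that their regularizations preserve several kinds of generalized monotonicity. We know of no earlier characterization of P4″ up to scale or sign.

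The corresponding question for a single function is classical, and has a negative answer: a continuous pseudoconvex function on a compact set need not have any strictly increasing convex transform (de Finetti [8], Kannai [12]). Known substitutes change the geometry of the domain [4], or measure the distance to a level set, as Luenberger's benefit function does [13]. Corollary 3.4 shows that it is enough to rescale the *differences* of the values. The idea of choosing a convenient bifunction with prescribed signs appears in Shafer's skew-symmetric representation of nontransitive preferences [14].

Finally, it was conjectured in [10] that coincidence of the solution sets of EP and CFP forces P4\*, and this was disproved in [9]. Following John [11], Cotrina and Zúñiga [6, Proposition 3.1] observed that P4\* holds if and only if solutions of EP solve CFP on *all* subsets, convex or not. Theorem 3.3 identifies what coincidence on the convex subsets means.

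In Sect. 2 we reduce P4″ to three points and introduce the sign conditions. Sect. 3 deals with compact sets, and Sect. 4 with unbounded ones.

## 2 The number of points in P4″ and two sign conditions

A pseudoconvex function has convex sublevel sets. We will often use the following consequence of (1):

$$h(p)\le0\ \text{ and }\ h(q)<0\quad\text{imply}\quad h(w)<0\ \text{ for all } w\in(p,q].\tag{2}$$

**Definition 1** The *descent set* of $f$ at $y\in K$ is

$$D(y)=\{u\in K: f(y,w)<0\text{ for some }w\in[y,u]\}.$$

A quadruple $(z,x,y,\mu)\in K^3\times[0,1]$ is *admissible* if $\mu z+(1-\mu)x\notin D(y)$.

Thus $u\notin D(y)$ means that $y$ solves EP on $[y,u]$. Both notions depend only on the sign of $f$, and admissibility is preserved by the symmetry $(z,x,y,\mu)\mapsto(x,z,y,1-\mu)$.

Under P1 and P2, (2) shows that $u\in D(y)$ if and only if $f(y,y+t(u-y))<0$ for all sufficiently small $t>0$. Since $\{w:f(y,w)<0\}$ is convex, it follows that

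$$D(y)\text{ is convex and }y\notin D(y).\tag{3}$$

We write P4″($m$) for P4″ restricted to $n\le m$. The usual inductive proof of Jensen's inequality does not apply to P4″, because grouping points changes the second argument of $f$. Nevertheless, we have the following result.

**Theorem 2.1** *Under P1 and P2, the following statements are equivalent.*

(a) *P4″ holds.*

(b) *P4″(3) holds.*

(c) *$\mu f(z,y)+(1-\mu)f(x,y)\le0$ for every admissible quadruple $(z,x,y,\mu)$.*

(d) *$\sum_i\lambda_if(x^i,y)\le0$ for every $y\in K$ and every convex combination $\sum_i\lambda_ix^i\notin D(y)$.*

*Proof* Clearly (a) implies (b), and (d) implies (a) by (3).

Assume (b). Given an admissible quadruple, put $u=\mu z+(1-\mu)x$ and $y^t=(1-t)y+tu$ for $t\in(0,1)$. Then

$$(1-t)f(y,y^t)+t\mu f(z,y^t)+t(1-\mu)f(x,y^t)\le0.$$

The first term is nonnegative because $u\notin D(y)$. Drop it, divide by $t$ and let $t\to0$. Lower semicontinuity gives (c).

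Assume (c), and suppose that $\sigma:=\sum_i\lambda_if(x^i,y)>0$. The vector $\lambda$ belongs to the polytope

$$\Big\{\nu\in\mathbb R^n_+:\ \sum_i\nu_i=1,\ \sum_i\nu_if(x^i,y)=\sigma\Big\}.$$

Since there are two equality constraints, each vertex $\nu$ has at most two nonzero coordinates. By (c), $\sum_i\nu_ix^i\in D(y)$ for each vertex. As $\lambda$ is a convex combination of vertices, (3) gives $\sum_i\lambda_ix^i\in D(y)$. This proves (d). ∎

We remark that two points suffice if, in addition, each $f(x,\cdot)$ is convex. Put $y^i=\bar x+t(x^i-\bar x)$. Then P4″(2) gives $tf(x^i,y^i)+(1-t)f(\bar x,y^i)\le0$, while convexity gives $\sum_i\lambda_if(\bar x,y^i)\ge0$. Hence $\sum_i\lambda_if(x^i,y^i)\le0$, and P4″ follows as $t\to0$.

We now introduce two conditions which depend only on the sign of $f$.

P6: If $f(z,y)>0$, then $z\in D(y)$.

P7: If $f(z,y)>0$ and $f(x,y)\ge0$, then $\mu z+(1-\mu)x\in D(y)$ for all $\mu\in(0,1]$.

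**Proposition 2.2** *Assume P1 and P2.*

(i) *Each of P4\* and P4″ implies P7.*

(ii) *Each of P7, P4′ and P4″(2) implies P6, and P6 implies P4.*

(iii) *If P3 also holds, then P6 holds if and only if EP and CFP have the same solutions on every closed convex subset of $K$.*

*Proof* (i) Under P4\*, the hypotheses in P7 give $f(y,z)<0$ and $f(y,x)\le0$, and (2) applies. Under P4″, use Theorem 2.1(c).

(ii) For P7, take $x=y$ and $\mu=1$. For P4′ and P4″(2) we use the argument of [9, Proposition 3.3]. Let $z\notin D(y)$, $z\ne y$. For $w\in(y,z)$ we have $f(y,w)\ge0$, so either condition gives $f(z,w)\le0$. Letting $w\to y$, we get $f(z,y)\le0$.

Finally, if P6 holds and $f(x^i,\bar x)>0$ for all $i$, then every $x^i$ lies in $D(\bar x)$, which contradicts (3).

(iii) Under P1–P3, solutions of CFP on a closed convex set solve EP on that set [9, Lemma 3.2]. Condition P6 says that $f(z,y)\le0$ whenever $y$ solves EP on $[y,z]$. This yields the opposite inclusion on every convex subset, and it follows from that inclusion on segments. ∎

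In particular, P6 can replace the three alternative assumptions in the existence theorem of [9]. In a reflexive Banach space, P1–P5 imply that EP is solvable [9, Theorem 4.2]. Conversely, under P6 a solution of EP solves CFP, and so it serves as $u$ in P5.

**Lemma 2.3** *Assume P1, P2 and P6. If $y\in(z,x)$ and $f(z,y)>0$, then $f(x,y)<0$.*

*Proof* Consider any $v\in(z,x)$ with $f(z,v)>0$. By P6, $f(v,\cdot)$ is negative somewhere on $[z,v)$. By P1 and (1), it is then positive on $(v,x]$. Hence $f(v,x)>0$ and $x\notin D(v)$, and P6 gives $f(x,v)\le0$.

By lower semicontinuity we can take such a $v$ in $(z,y)$, so that $f(x,v)\le0$. Applying the same argument to $y$ gives $f(y,x)>0$. Hence, by P6, $f(x,w)<0$ for some $w\in[y,x]$. Since $y\in(v,w]$, (2) gives $f(x,y)<0$. ∎

We will see that P6 does not imply P7 in general. It does in two cases, where therefore P4′ implies P7 as well.

**Proposition 2.4** *Assume P1–P3 and P6.*

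(i) *If $K$ is one-dimensional, then P7 holds.*

(ii) *Let $X$ be normed, and let $C$ be a closed convex subset of the interior of $K$. Suppose that, for each $y\in C$, $f(y,\cdot)$ has a Gâteaux derivative $T(y)$ at $y$, and that $f(y,w)<0$ implies $\langle T(y),w-y\rangle<0$. Then P7 holds on $C$.*

*Proof* Take an admissible quadruple with $\mu>0$ and $f(z,y)>0$, so that $z\in D(y)$. We must show that $f(x,y)<0$.

(i) Every point of $K$ lying strictly on the same side of $y$ as $z$ belongs to $D(y)$. Admissibility therefore forces $y\in(z,x)$, and Lemma 2.3 applies.

(ii) Here $D(y)=\{u\in K:\langle T(y),u-y\rangle<0\}$, so admissibility forces $\langle T(y),x-y\rangle>0$. For small $t>0$, the point $w=y-t(x-y)$ lies in $K$ and $f(y,w)<0$. By P3, $f(v,w)<0$ for some $v\in(w,y)$. Then $f(v,y)>0$ by P1 and (1). Since $y\in(v,x)$, Lemma 2.3 applies again. ∎

## 3 Changes of scale on compact sets

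The scales will be produced by the following lemma.

**Lemma 3.1** *Let $A$ be a compact space, $\mu:A\to[0,1]$ continuous, and $a,b:A\to\mathbb R$ upper semicontinuous. Suppose that wherever one of $\mu a$ and $(1-\mu)b$ is positive, the other is negative. Then there is a scale $\varphi$ such that*

$$\mu\varphi(a)+(1-\mu)\varphi(b)\le0\quad\text{on }A.\tag{4}$$

*Proof* Every scale satisfies (4) where neither $\mu a$ nor $(1-\mu)b$ is positive. After adjoining a second copy of $A$ carrying the functions $(1-\mu,b,a)$, it suffices to obtain (4) where $\mu a>0$. For $s>0$ define

$$\xi(s)=\inf_{\{a\ge s\}}(1-\mu),\qquad \eta(s)=\sup_{\{b\ge-s\}}\mu a^+,$$

where $a^+=\max\{a,0\}$, an empty infimum is $1$ and an empty supremum is $0$. Both functions are nondecreasing and bounded.

The set $\{a\ge s\}$ is compact, and $\mu<1$ on it by hypothesis. Hence $\xi(s)>0$. For $\varepsilon>0$ the set $\{\mu a^+\ge\varepsilon\}$ is compact and $b$ is negative on it, so $b$ is bounded above there by a negative constant. Hence $\eta(s)\to0$ as $s\to0$.

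It follows that

$$\alpha(s)=\int_0^s\xi(t)\,dt,\qquad \beta(s)=s+\int_1^2\eta(st)\,dt=s+\frac1s\int_s^{2s}\eta(t)\,dt,$$

extended by $0$ at $s=0$, are increasing homeomorphisms of $[0,\infty)$. They satisfy $\alpha(s)\le s\xi(s)$ and $\beta(s)\ge\eta(s)$. Set $\varphi(s)=\alpha(s)$ and $\varphi(-s)=-\beta(s)$ for $s\ge0$. At a point where $\mu a>0$ we have $b<0$, and

$$\mu\alpha(a)\le\mu a\,\xi(a)\le(1-\mu)\mu a\le(1-\mu)\eta(-b)\le(1-\mu)\beta(-b).$$

This is (4). ∎

**Theorem 3.2** *Let $K$ be compact, and let $f$ be upper semicontinuous on $K\times K$ and satisfy P1 and P2. The following statements are equivalent.*

(a) *$f$ satisfies P7.*

(b) *$\varphi\circ f$ satisfies P4″ for some scale $\varphi$.*

(c) *$f$ is equivalent to a bifunction satisfying P1, P2 and P4″.*

*They hold whenever $f$ is pseudomonotone, and then $\varphi$ can be chosen so that $\varphi\circ f$ is also monotone.*

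*Proof* Since scales preserve P1 and P2, (b) implies (c). By Proposition 2.2(i), (c) implies (a).

Assume (a), and let $A$ be the set of admissible quadruples. It is defined by the inequalities

$$f\big(y,(1-t)y+t\mu z+t(1-\mu)x\big)\ge0\qquad(0\le t\le1),$$

so it is closed in $K^3\times[0,1]$, and hence compact. Put $a=f(z,y)$ and $b=f(x,y)$. If $\mu a>0$, then $b<0$ by P7, and $\mu<1$ by P6. The case $(1-\mu)b>0$ is symmetric. Thus Lemma 3.1 provides a scale $\varphi$ satisfying (4). Since $\varphi\circ f$ has the same admissible quadruples as $f$, it satisfies P4″ by Theorem 2.1.

If $f$ is pseudomonotone, then (a) holds by Proposition 2.2(i). Adjoin to $A$ a disjoint copy of $K\times K$, with $\mu=1/2$, $a=f(x,y)$ and $b=f(y,x)$. The hypothesis of Lemma 3.1 holds on this copy by P4\*, and there (4) says that $\varphi\circ f$ is monotone. ∎

The same lemma gives a valid substitute for the conjecture of [10].

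**Theorem 3.3** *Let $K$ be compact, and let $f$ be upper semicontinuous on $K\times K$ and satisfy P1 and P2. Then EP and CFP have the same solutions on every closed convex subset of $K$ if and only if $\varphi\circ f$ satisfies P4″(2) for some scale $\varphi$.*

*Proof* By Proposition 2.2(iii), the first statement is P6. By Proposition 2.2(ii), it follows from the second.

Conversely, assume P6. On $A=\{(z,x,\mu)\in K^2\times[0,1]\}$ put $y=\mu z+(1-\mu)x$, $a=f(z,y)$ and $b=f(x,y)$. If $\mu a>0$, then $\mu<1$ by P1, and $b<0$ by Lemma 2.3. The other case is symmetric, and Lemma 3.1 gives the result. ∎

We specialize Theorem 3.2 to variational inequalities and to optimization.

**Corollary 3.4** *Let $K$ be compact.*

(i) *Let $X$ be normed, $T:K\to X^*$ continuous, and $f(x,y)=\langle T(x),y-x\rangle$. Then $f$ is pseudomonotone if and only if $\varphi\circ f$ satisfies P4″ for some scale $\varphi$.*

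(ii) *A continuous function $h:K\to\mathbb R$ is pseudoconvex if and only if there is a scale $\psi$ such that, for all convex combinations $\bar x=\sum_i\lambda_ix^i$ of points of $K$,*

$$\sum_i\lambda_i\,\psi\big(h(x^i)-h(\bar x)\big)\ge0.\tag{5}$$

*Proof* (i) Here $D(y)=\{u:f(y,u)<0\}$, so P6 coincides with P4\*. By Proposition 2.2, so does P7.

(ii) If $h$ is pseudoconvex, apply Theorem 3.2 to $f(x,y)=h(y)-h(x)$, and take $\psi(s)=-\varphi(-s)$. Conversely, (5) with $n=2$ implies (1). ∎

Inequality (5) says that $h(\bar x)\le m$, where $m$ is the root of $\sum_i\lambda_i\psi(h(x^i)-m)=0$. This root is a translation invariant deviation mean in the sense of Daróczy [7]. Thus every continuous pseudoconvex function on a compact convex set satisfies Jensen's inequality for such a mean. By [8,12], the same assertion is false for quasi-arithmetic means.

The next two examples mark the limits of these results. In both, $K=[0,1]^2$.

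*Example 1* With the Euclidean norm, let

$$f_1(x,y)=\max\{\|y\|^2-\|x\|^2,\ x_2-y_2-1\}.$$

*Example 2* Let $f_2(x,y)=h(y)-h(x)$, where $h(y)=y_1$ if $y_2=0$, and $h(y)=2+y_2$ if $y_2>0$.

**Proposition 3.5**

(i) *$f_1$ is continuous, convex in its second argument, and satisfies P1 and P4′, but not P7.*

(ii) *Under P1–P3, P4″(2) does not imply P4″, even for continuous bifunctions.*

(iii) *$f_2$ satisfies P1–P3 and P4\*, but no equivalent bifunction satisfies P1, P2 and P4″. Hence P3 cannot replace joint upper semicontinuity in Theorem 3.2.*

*Proof* (i) Only the last two assertions need proof. Let $\bar x$ be a combination of at least two distinct points with positive weights. By strict convexity, $\|x^i\|>\|\bar x\|$ for some $i$. Also $x^i_2-\bar x_2\le(1-\lambda_i)x^i_2<1$. Hence $f_1(x^i,\bar x)<0$, which proves P4′.

Now take $z=(0,0)$, $x=(1,1)$ and $y=(1/2,0)$. Then $f_1(z,y)=1/4$ and $f_1(x,y)=0$. Every $w$ between $y$ and $(z+x)/2$ satisfies $\|w\|\ge\|y\|$. So $(z+x)/2\notin D(y)$, and P7 fails.

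(ii) By Proposition 2.2 and Theorem 3.3, some $\varphi\circ f_1$ satisfies P4″(2). It fails P7, and therefore P4″.

(iii) The function $h$ is lower semicontinuous, and on each segment it is constant or strictly monotone. This gives P1–P3, and P4\* is clear. Take $z=(0,0)$, $x=(0,1)$ and $y=(1,0)$. Then $(z,x,y,\mu)$ is admissible for every $\mu<1$. If an equivalent $g$ satisfied P1, P2 and P4″, then letting $\mu\to1$ in Theorem 2.1(c) would give $g(z,y)\le0$. But $f_2(z,y)=1$. ∎

## 4 Unbounded feasible sets

Condition P5 is of interest only when $K$ is unbounded, and then a suitable scale may not exist.

*Example 3* Let $K=[0,\infty)$ and $f_3(x,y)=e^{-x}(y-x)$, which is pseudomonotone. Write $1$ as a convex combination of $0$ and $x>1$. For $\varphi\circ f_3$, the sum in P4″ is

$$(1-1/x)\,\varphi(1)+(1/x)\,\varphi\big(e^{-x}(1-x)\big),$$

which tends to $\varphi(1)>0$ as $x\to\infty$.

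A quantitative form of P4\* gives an explicit scale, with no compactness assumption.

**Proposition 4.1** *Assume P1 and P2, with each $f(x,\cdot)$ convex. Suppose that, for some $\kappa\ge1$, $f(x,y)\le-\kappa f(y,x)$ whenever $f(x,y)>0$. Then $\min\{f,\kappa^{-2}f\}$ satisfies P4″.*

*Proof* Take an admissible quadruple with $\mu f(z,y)>0$. By convexity, $\mu f(y,z)+(1-\mu)f(y,x)\ge0$. Hence

$$0<\mu f(z,y)\le-\kappa\mu f(y,z)\le\kappa(1-\mu)f(y,x)\le-\kappa^2(1-\mu)f(x,y).$$

By symmetry, Theorem 2.1(c) holds for $\min\{f,\kappa^{-2}f\}$. ∎

This covers $f(x,y)=\langle T(x),y-x\rangle$ in any normed space, when $T$ is $L$-Lipschitz and strongly pseudomonotone with modulus $\gamma>0$. The latter means that $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$. Since $f(x,y)+f(y,x)\le L\|x-y\|^2$, one can take $\kappa=1+L/\gamma$.

In general we must go beyond scales. The next theorem applies, for instance, to complementarity problems on $\mathbb R^d_+$.

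**Theorem 4.2** *Suppose that $K\subset\mathbb R^d$ contains no line, and that $f$ is continuous and satisfies P1 and P2. Then $f$ is equivalent to a bifunction satisfying P1–P3 and P4″ if and only if it satisfies P7. In particular, this is the case when $f$ is pseudomonotone.*

*Proof* Necessity follows from Proposition 2.2(i). Assume P7. We first merge the scales of compact subsets by means of weights, and then restore pseudoconvexity by taking a concave envelope.

(i) *The weights.* The recession cone of $K$ is closed and pointed, so some linear functional is positive on its nonzero elements. A suitable multiple of this functional, plus a constant, is an affine function $\ell$ with $\ell(y)\ge1+\|y\|$ on $K$. The sets $K_m=\{y\in K:\ell(y)\le m\}$, $m\ge1$, are compact and convex.

Let $\varphi_m$ be a scale given by Theorem 3.2 on $K_m$ (any scale if $K_m$ is empty). Let $M_m\ge1$ bound $|f|$ on $K_m\times K_m$. For $s\ge0$ put

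$$\alpha(s)=\int_0^s\min\big(\{1\}\cup\{\varphi_m(t):m\le1/t\}\big)\,dt,\qquad \beta(s)=\sum_{m\ge1}2^{-m}\min\{1,-\varphi_m(-s)\}.$$

The integrand is positive and nondecreasing. So $\alpha$ is continuous and strictly increasing, and $\alpha\le\varphi_m$ on $[0,1/m]$. The function $\beta$ is continuous, takes values in $[0,1]$, and vanishes exactly at $0$. Consequently there are constants $1\le C_1\le C_2\le\cdots$ such that

$$\alpha(s)\le C_m\varphi_m(s),\qquad-\varphi_m(-s)\le C_m\beta(s)\qquad(0\le s\le M_m).\tag{6}$$

Define

$$\rho(y)=\sum_{j\ge1}2^{-j}C_j^{-2}\big(1-\ell(y)/j\big)^+.$$

Then $\rho:K\to(0,1]$ is continuous and convex, and $\rho(y)\le C_m^{-2}$ whenever $\ell(y)\ge m-1$.

Take an admissible quadruple with $\mu f(z,y)>0$, so that $f(x,y)<0$ by P7. Let $m$ be the least index with $z,x,y\in K_m$. Then $\rho(z)\rho(x)\rho(y)\le C_m^{-2}$. By (6) and Theorem 2.1(c) for $\varphi_m\circ f$ on $K_m$, we have $\mu\alpha(f(z,y))\le C_m^2(1-\mu)\beta(-f(x,y))$. Therefore

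$$\mu\,\rho(z)\,\alpha(f(z,y))\le(1-\mu)\,\frac{\beta(-f(x,y))}{\rho(x)\rho(y)}.\tag{7}$$

(ii) *The new bifunction.* Consider the convex set $N(x)=\{y\in K:f(x,y)<0\}$. For $y\in N(x)$ let

$$H(x,y)=\sup\sum_i\lambda_i\beta(-f(x,y^i)),$$

the supremum being taken over all convex combinations $y=\sum_i\lambda_iy^i$ of points of $N(x)$. Put $H(x,y)=0$ for $y\notin N(x)$. On $N(x)$, the function $H(x,\cdot)$ is concave, and $0<\beta(-f(x,\cdot))\le H(x,\cdot)\le1$. Define

$$g(x,y)=\rho(x)\,\alpha\big(f(x,y)^+\big)-\frac{H(x,y)}{\rho(x)\rho(y)}.$$

Then $g$ is equivalent to $f$, and so it satisfies P1. Finitely many points of $N(x)$ remain in $N(x')$ for all $x'$ near $x$. Hence $H(\cdot,y)$ is lower semicontinuous, and $g$ satisfies P3.

(iii) *Lower semicontinuity of $g(x,\cdot)$.* It suffices to show that if $y^k\to y$ and $H(x,y^k)\to\gamma>0$, then $H(x,y)\ge\gamma$. Write $b(w)=\beta((-f(x,w))^+)$. By Carathéodory's theorem in $\mathbb R^{d+1}$, there are convex combinations

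$$y^k=\sum_{i=1}^{d+2}\lambda_{k,i}\,y^{k,i},\qquad y^{k,i}\in N(x),\qquad\text{with}\quad\sum_i\lambda_{k,i}\,b(y^{k,i})\to\gamma.$$

Since $\ell$ is affine, $\lambda_{k,i}\|y^{k,i}\|\le\ell(y^k)$. Passing to a subsequence, we may thus assume that $\lambda_{k,i}\to\lambda_i$ for all $i$, and that $y^{k,i}\to w^i\in K$ whenever $\lambda_i>0$.

Let $I=\{i:\lambda_i>0,\ b(w^i)>0\}$. As $b$ is bounded and continuous, $\gamma=\sum_{i\in I}\lambda_ib(w^i)$. Put $\Lambda=\sum_{i\in I}\lambda_i\in(0,1]$ and $v=\Lambda^{-1}\sum_{i\in I}\lambda_iw^i$. Then $v\in N(x)$ and $H(x,v)\ge\gamma/\Lambda$.

For $0\le\tau<\Lambda$ let $r_\tau=(y-\tau v)/(1-\tau)$. This is the limit of the points

$$\frac1{1-\tau}\Big(y^k-\frac{\tau}{\Lambda}\sum_{i\in I}\lambda_i\,y^{k,i}\Big),$$

which for large $k$ are convex combinations of the $y^{k,i}$. So $r_\tau\in K$ and $f(x,r_\tau)\le0$. If $\tau<\tau'<\Lambda$, then $r_\tau$ is a convex combination of $r_{\tau'}$ and $v$ with positive weights, and (2) gives $r_\tau\in N(x)$. In particular $y=r_0\in N(x)$. Since $y=\tau v+(1-\tau)r_\tau$, concavity gives $H(x,y)\ge\tau\gamma/\Lambda$. Now let $\tau\to\Lambda$.

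(iv) *Pseudoconvexity of $g(x,\cdot)$.* Let $w\in(p,q)$ and $g(x,q)<g(x,w)$.

If $f(x,w)\ge0$, then $f(x,q)<f(x,w)$. By (1), $f(x,p)>f(x,w)$, and so $g(x,p)>g(x,w)$.

If $f(x,w)<0$, then $w,q\in N(x)$. When $p\notin N(x)$, we have $g(x,p)\ge0>g(x,w)$. When $p\in N(x)$, put $r=H(x,w)/\rho(w)>0$. The function $H(x,\cdot)-r\rho$ is concave on $N(x)$, positive at $q$ and zero at $w$. It is therefore negative at $p$, which means that $g(x,p)>g(x,w)$.

(v) *Diagonal concavity.* We have shown that $g$ satisfies P1 and P2. By (7) and the lower bound on $H$, it satisfies the inequality in Theorem 2.1(c) whenever $\mu g(z,y)>0$. By symmetry, it does so whenever $(1-\mu)g(x,y)>0$, and the remaining case is trivial. Hence $g$ satisfies P4″. ∎

The exclusion of lines cannot be dropped, even for variational inequalities.

*Example 4* Let $\theta(s)=s-2$ for $s\le1$, and $\theta(s)=-1/s$ for $s\ge1$. This function is concave, negative and of class $C^1$, with $0<\theta'\le1$. Writing $s^-=\max\{-s,0\}$, put

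$$E(t,s)=(1-t)\big(\theta(ts)-(s^-)^2\big)\qquad(0\le t\le1).$$

Extend $E$ by $E(t,s)=E(0,s)$ for $t<0$, and by $E(t,s)=0$ for $t>1$. Both $E$ and its partial derivative $E_s$ are continuous, and $E(t,\cdot)$ is concave. For $0<t<1$,

$$\frac{\partial E}{\partial t}=-\theta(ts)+(s^-)^2+(1-t)s\,\theta'(ts).$$

This is positive for $s\ge0$, and at least $2+s^2+s>0$ for $s<0$. So $E$ is nondecreasing in $t$. Let

$$F(t,y_1,y_2)=t+E(t,y_1)+E(t-1,y_2).$$

For each $y\in\mathbb R^3$, the equation $F(t,y_1,y_2)=y_3$ has a unique solution $t=h(y)$, and $h$ is continuous. On $K=\mathbb R^3$ define

$$T(y)=\big(-E_s(h(y),y_1),\,-E_s(h(y)-1,y_2),\,1\big),\qquad f_4(x,y)=\langle T(x),y-x\rangle.$$

**Proposition 4.3** *The bifunction $f_4$ is continuous and satisfies P1–P3 and P4\*, but no equivalent bifunction satisfies P1, P2 and P4″.*

*Proof* Continuity and P1–P3 are clear. By concavity of $F(t,\cdot,\cdot)$,

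$$f_4(x,y)\le y_3-F(h(x),y_1,y_2),$$

and the right hand side has the sign of $h(y)-h(x)$. Thus $f_4(x,y)\ge0$ implies $h(y)\ge h(x)$, which implies $f_4(y,x)\le0$. This is P4\*.

Suppose that an equivalent $g$ satisfies P1, P2 and P4″. The sublevel sets of each $g(x,\cdot)$ are closed and convex. We will use twice the fact that a closed convex set containing a line is invariant under translations parallel to that line.

For $0\le t\le2$, the point $u(t)=(0,0,3t-4)$ satisfies $h(u(t))=t$. Put $z^0=u(0)$, $z^1=u(1)$ and $x=u(2)$. Then $T(z^0)=T(z^1)=e:=(0,0,1)$.

Let $j\in\{0,1\}$, and suppose that $f_4(z^j,y)\ge1$. The set $\{w:g(z^j,w)\le g(z^j,y)\}$ contains $y$ and the horizontal plane through $z^j$. So it contains $(0,0,y_3)$, and therefore $z^j+e$. Hence

$$f_4(z^j,y)\ge1\quad\text{implies}\quad g(z^j,y)\ge\delta:=\min_{i=0,1}g(z^i,z^i+e)>0.\tag{8}$$

For $0<t<1$ and $r\in\mathbb R$, let

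$$y^t=(1/t,\,0,\,2t-3),\qquad v^{t,r}=(r,\,1/t,\,2t).$$

Direct substitution gives $h(y^t)=t$ and $h(v^{t,r})=1+t$, and then

$$T(y^t)=(-t(1-t),0,1),\qquad T(v^{t,r})=(0,-t(1-t),1).$$

It follows that

$$f_4(y^t,u(t))=f_4(v^{t,r},u(1+t))=0,\qquad f_4(z^0,y^t)=f_4(z^1,v^{t,r})=1+2t.$$

Since $u(t)=(1-t/2)z^0+(t/2)x$ and $u(1+t)=(1-t)z^1+tx$, the quadruples $(z^0,x,y^t,1-t/2)$ and $(z^1,x,v^{t,r},1-t)$ are admissible. By Theorem 2.1(c) and (8),

$$g(x,y^t)\le-\delta\,\frac{2-t}{t},\qquad g(x,v^{t,r})\le-\delta\,\frac{1-t}{t}.$$

Fix $M>0$. For all small $t$, the set $\{w:g(x,w)\le-M\}$ contains $y^t$ and the line $\{v^{t,r}:r\in\mathbb R\}$. Hence it contains $(0,0,2t-3)$, and, being closed, also $(0,0,-3)$. Thus $g(x,(0,0,-3))\le-M$ for every $M$, which is impossible. ∎

One gain from passing to P4″ is a global multiplier rule, with a single bifunction serving for all constraints.

**Corollary 4.4** *Let $K$ and $f$ satisfy the assumptions of Theorem 3.2 or of Theorem 4.2, with $f$ pseudomonotone. Let $g$ be the equivalent diagonally concave bifunction obtained there. Let $c_1,\dots,c_m:K\to\mathbb R$ be convex and simultaneously negative at some point, and put $C=\{x\in K:c_j(x)\le0\ \text{for all }j\}$. Then $y\in C$ solves EP for $f$ on $C$ if and only if there are $\nu_1,\dots,\nu_m\ge0$ such that*

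$$g(x,y)\le\sum_j\nu_jc_j(x)\quad\text{for all }x\in K.\tag{9}$$

*Proof* Let $y$ solve EP on $C$, so that $C\cap D(y)=\emptyset$. If $\sum_i\lambda_ic_j(x^i)<0$ for all $j$, then $\sum_i\lambda_ix^i\in C$, and Theorem 2.1(d) gives $\sum_i\lambda_ig(x^i,y)\le0$. So the convex hull of $\{(g(x,y),c_1(x),\dots,c_m(x)):x\in K\}$ misses the open cone $(0,\infty)\times(-\infty,0)^m$. Separation yields a nonzero vector $(\nu_0,\dots,\nu_m)\ge0$ with $\nu_0g(\cdot,y)\le\sum_j\nu_jc_j$ on $K$. Evaluating at a point where all $c_j$ are negative shows that $\nu_0>0$, and we divide by $\nu_0$.

Conversely, (9) says that $y$ solves CFP on $C$. By [9, Lemma 3.2], applied on segments, it solves EP on $C$. ∎

The rule fails with $f$ in place of $g$: take $K=[-1,1]$, $f(x,y)=y^3-x^3$, $c_1(x)=-x$ and $y=0$.

We close by describing what remains of the independence result of [9] when equivalent bifunctions are identified.

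**Corollary 4.5** *Consider continuous bifunctions satisfying P1 and P2 on finite-dimensional closed convex sets containing no line. Say that such a bifunction has a property up to equivalence if some equivalent bifunction satisfies P1–P3 and that property. Then, up to equivalence,*

(i) *P4\* implies P4″;*

(ii) *no other implication holds between two of P4\*, P4′ and P4″, although P4′ implies P4″ on one-dimensional sets.*

*Proof* Item (i) is contained in Theorem 4.2. Conditions P4\* and P4′ depend only on signs, so the continuous examples on $[0,1]$ in [9, Proposition 2.3] still exclude the four implications which end in one of them. Propositions 3.5(i) and 2.2(i) exclude the implication from P4′ to P4″. The last assertion follows from Propositions 2.2(ii) and 2.4(i) together with Theorem 4.2. ∎
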